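\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Checking rules in Neural Networks:\\ an elementary proof of co-NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wurm showed that it is co-NP-complete to decide whether a ReLU-network or a Boolean network obeys a set of propositional, oblique, MofN or monotonicity rules. We give a short proof that relies on nothing but the NP-completeness of SAT. One network, with a single node for each literal and each clause, yields hardness in all cases at once. Membership in co-NP follows from the pigeonhole principle, which provides small counterexamples. The proof needs no reductions between rule types, no linear programming, and no facts about polyhedra or determinants. We also shorten the proof that an exhaustive set of propositional, oblique and MofN rules can only describe a constant ReLU-network.
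\end{abstract}

\section{Introduction}

Neural networks are increasingly entrusted with tasks in which errors are costly \cite{Huang}, although their weights reveal little about what they compute. Rule extraction tries to summarize a network by readable statements of the form $\varphi(x)\Rightarrow\psi(N(x))$, see \cite{Mekkaoui} for a survey. Many extraction algorithms are heuristic, so their rules have to be checked. The main result of Wurm \cite{Wurm} is that this check is co-NP-complete for several types of rules, on ReLU-networks with or without a final argmax and on Boolean networks.

The proof in \cite{Wurm} begins by reducing the rule types to one another. For hardness it simulates a formula by clipping gadgets in four hidden layers. For membership it guesses an activation pattern and calls a polynomial-time algorithm for weak and strict linear inequalities \cite{Jonsson}. Boolean networks receive separate reductions. The later paper \cite{Wurm26} also uses clipping, and obtains membership from Sontag's theorem on real addition \cite{Sontag}. For the related reachability problem, NP-completeness goes back to Katz et al.\ \cite{Katz}, with corrected and streamlined proofs by S\"alzer and Lange \cite{SL} and by Nguyen \cite{Nguyen}. The latter two need only one hidden layer, but do not treat monotonicity. They use a gadget that forces the inputs to be Boolean, and they rely on linear programming being in P.

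We simplify both halves of the proof. For hardness we keep the clause node of \cite{Katz}, and from \cite{Wurm} the ideas of making complementary literal nodes mutually exclusive and of comparing with the all-ones input. We count violated clauses instead of satisfied ones, after which nothing has to be clipped. With one input per literal, as in a construction of \cite{SL}, and two competing outputs, as in one of \cite{Wurm26}, the same network serves for every rule type and every kind of network.

The larger saving is in membership, where a proof of about a dozen lines takes the place of linear programming and of Sontag's theorem. It shows that any real vector can be replaced by a short integer vector without changing the sign of any small integer linear form. A statement of this kind, and the idea of using Dirichlet's simultaneous approximation for it, are due to Frank and Tardos \cite{FT}. They approximate repeatedly and recombine the results. Singly exponential bounds like the one below are known from polyhedral arguments \cite{Eisenbrand,Jansen}, see also \cite{Levin}. Our contribution here is only the argument: take a shortest integer vector with the right signs and subtract one approximation from it.

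Section \ref{sec:prelim} fixes the definitions, and Section \ref{sec:verif} contains the complete proof of the main theorem. Section \ref{sec:exh} is independent of it and shortens the proof of a second result of \cite{Wurm}. We close with two questions.

\section{Preliminaries and Definitions}\label{sec:prelim}

We use the setting of \cite{Wurm}. Networks compute exactly on real inputs. All numbers in an instance are rational and written in binary, and complexity refers to the Turing model.

\begin{definition}
A \emph{network} $N:\R^n\to\R^m$ consists of layers of nodes. The $n$ nodes of the first layer hold the input $x$. Every other node has the value $\sigma(s)$, where $\sigma$ is its \emph{activation} and its \emph{argument} $s$ is a weighted sum of the values in the previous layer plus a bias. In a \emph{standard} network, $N(x)$ is the vector of values in the last layer. In a \emph{classifying} network, the maximal entries of this vector are replaced by $1$ and all others by $0$.

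A \emph{ReLU-network} uses $\ReLU(s)=\max(0,s)$ as activation. A \emph{Heaviside network} uses the function $H$ that is $0$ for $s<0$ and $1$ for $s>0$; either convention $H(0)\in\{0,1\}$ is allowed. A \emph{Boolean network} is a Heaviside network with weights and biases in $\{-1,0,1\}$ whose inputs are restricted to $\{0,1\}^n$.
\end{definition}

\begin{definition}
A network $N$ \emph{obeys} the rule $\varphi\Rightarrow\psi$ if $\psi(N(x))$ holds for every input $x$ that satisfies the \emph{conditional part} $\varphi$. The rule is

i) \emph{propositional}, if $\varphi$ and $\psi$ are Boolean combinations of weak or strict bounds on single coordinates,

ii) \emph{oblique}, if they are Boolean combinations of weak or strict linear inequalities,

iii) \emph{MofN}, if $\varphi$ says that at least, exactly or at most $r$ of the conditions $\varphi_1,\dots,\varphi_t$ hold, where these conditions and $\psi$ are as in ii).
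\end{definition}

\begin{definition}
Let $A\in\Q^{\ell\times n}$ and $1\le i\le m$. Say that $i$ \emph{wins} at $x$ if $N(x)_i\ge N(x)_j$ for all $j$. The network obeys the \emph{monotonicity rule} $(A,i)$ if, whenever $Ax\le Ay$ componentwise and $i$ wins at $x$, it also wins at $y$. It obeys the \emph{total monotonicity rule} $(A,i)$ if $Ax\le Ay$ implies $N(x)_i\le N(y)_i$.
\end{definition}

The proofs in Section \ref{sec:verif} remain the same if a winner is required to be the unique maximum.

\section{Verification of rules}\label{sec:verif}

The following theorem comprises Propositions 1 and 2 of \cite{Wurm}.

\begin{theorem}\label{main}
For each of the five rule types above, deciding whether a given network obeys a given finite set of rules is co-NP-complete. This holds for ReLU-networks and for Heaviside networks, standard or classifying, and for Boolean networks.
\end{theorem}

We prove hardness first and membership afterwards.

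\begin{proposition}\label{hard}
All problems in Theorem \ref{main} are co-NP-hard, even for a single rule and for networks with two hidden layers and weights and biases in $\{-1,0,1\}$.
\end{proposition}

\begin{proof}
Let $\sigma$ be non-decreasing, with $\sigma(s)=0$ for $s\le0$ and $\sigma(1)=1$. This covers $\ReLU$, and it covers $H$ if $H(0)=0$. If $H(0)=1$, take $\sigma(s)=H(s-1)$, which turns the biases $0$ and $1$ below into $-1$ and $0$.

Let $S$ be a CNF formula, given as a non-empty set of clauses, each a set of literals. The network has an input $x_\lambda$ for each of the two literals $\lambda$ of each variable, and it computes
\begin{gather*}
v_\lambda=\sigma(x_\lambda-x_{\neg\lambda}),\qquad
c_C=\sigma\Big(1-\sum_{\lambda\in C}v_\lambda\Big)\quad(C\in S),\\
N(x)=\Big(\sigma\Big(1-\sum_{C\in S}c_C\Big),\ \sigma\Big(\sum_{C\in S}c_C\Big)\Big).
\end{gather*}
Call $x$ \emph{rejected} if some clause $C$ has $v_\lambda=0$ for all $\lambda\in C$. Then $c_C=1$, and so $N(x)_1=0<N(x)_2$. The all-ones input $\mathbf 1$ is rejected.

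Consider the rule
\[x\in[0,1]^n\ \Rightarrow\ N(x)_1\le0,\]
which is propositional, oblique and MofN (with $t=r=1$), and the two monotonicity rules $(I,1)$, where $I$ is the identity matrix. We claim that each of the three rules holds if and only if $S$ is unsatisfiable.

Let $S$ be unsatisfiable. For any input, the literals with $v_\lambda>0$ include no complementary pair, so they cannot meet every clause. Hence every input is rejected. The first output is constantly $0$ and never wins, so all three rules hold.

Let $S$ be satisfiable, and let $x^*$ be the 0-1 vector of the truth values of the literals under a satisfying assignment. Every true literal has $v_\lambda=1$, so all $c_C$ vanish and $N(x^*)=(1,0)$. Thus $x^*$ violates the first rule, and the pair $x^*\le\mathbf 1$ violates the other two.

The classifying version returns $(0,1)$ on rejected inputs and $(1,0)$ on $x^*$, so the argument applies to it as well. It applies to Boolean networks because $x^*$ and $\mathbf 1$ are 0-1 vectors.
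\end{proof}

For membership we would like to guess a faulty computation. The only obstacle is that its values are real numbers, and the next lemma removes it. We write $\|\cdot\|$ for the maximum norm.

\begin{lemma}\label{signs}
Let $Q\ge1$ be an integer and $z\in\R^d$. There is a $w\in\Z^d$ with $\|w\|<(2Q)^d$ such that
\[\sgn(a\cdot w)=\sgn(a\cdot z)\quad\text{for all }a\in\Z^d\text{ with }\|a\|_1\le Q.\]
\end{lemma}

\begin{proof}
Put $K=(2Q)^d$ and let $a$ range over the vectors in the statement. Call $v$ \emph{good} if $\sgn(a\cdot v)=\sgn(a\cdot z)$ for all $a$. Call $v$ and $p$ \emph{close} if $\|v-p\|<1/(2Q)$. We use two observations.

1.) \emph{For every $u\in\R^d$, one of $u,2u,\dots,Ku$ is close to an integer vector.} This is Dirichlet's argument: cut $[0,1)^d$ into $K$ half-open cubes of side $1/(2Q)$. Two of the points $0,u,\dots,Ku$ fall into the same cube modulo $\Z^d$. Take their difference.

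2.) \emph{If $v$ is good and all non-zero values $|a\cdot v|$ are at least $\frac12$, then every integer vector $p$ close to $v$ is good.} Indeed, $a\cdot p$ is an integer that differs from $a\cdot v$ by less than $\frac12$.

There are only finitely many $a$, so applying 1.) and 2.) to a large positive multiple $u$ of $z$ gives a good integer vector. Let $w$ be one of least norm. By 1.) for $u=w/(2K)$, there is a $t\in[\frac1{2K},\frac12]$ such that $tw$ is close to some $p\in\Z^d$. Then $w-p$ is close to $(1-t)w$. As $w$ is integral and $1-t\ge\frac12$, observation 2.) shows that $w-p$ is good. By minimality,
\[\|w\|\le\|w-p\|<\Big(1-\frac1{2K}\Big)\|w\|+\frac12,\]
which means $\|w\|<K$.
\end{proof}

\begin{proposition}\label{member}
All problems in Theorem \ref{main} are in co-NP.
\end{proposition}

\begin{proof}
Suppose that one of the rules fails at an input $x$ or, for the two monotonicity types, at a pair $x,y$. Let $z\in\R^d$ consist of an entry $z_0=1$ followed by the values of all nodes, inputs included, in these one or two computations. Write every constant term as a multiple of $z_0$, and make the following comparisons, each with outcome $<$, $=$ or $>$:

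a) each entry of $z$ with $0$ and with every other entry,

b) the argument of each node with $0$ and with the value of that node,

c) the two sides of each linear inequality that the rule imposes on node values, including the rows of $Ax\le Ay$.

The outcomes determine whether each node has the correct value, since that value is $0$, $z_0$ or the argument, according to the activation and the sign of the argument. They also determine whether the inputs are Boolean and which outputs are maximal. Hence they determine the output of a classifying network, and in every case whether the rule is violated.

After multiplication by the product of all denominators in the instance, each comparison asks for $\sgn(a\cdot z)$ with $a\in\Z^d$ and $\|a\|_1\le Q$, where $d$ and $\log Q$ are polynomial in the size of the instance. Take $w$ from Lemma \ref{signs}. Then $w_0>0$, and $w/w_0$ has first entry $1$ and gives the same outcomes as $z$. So it too lists correct computations that violate the rule.

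The certificate is $w$, which has $O(d^2\log(2Q))$ bits. The verifier checks that $w_0>0$, that $w/w_0$ has admissible inputs and satisfies the equation of each node, and that it violates one of the rules. This takes polynomial time, and only genuine counterexamples are accepted.
\end{proof}

Propositions \ref{hard} and \ref{member} together prove Theorem \ref{main}.

\section{Exhaustiveness}\label{sec:exh}

A set of rules is \emph{exhaustive} if it admits at most one output for each input. In that case all networks obeying it compute the same function. Only this consequence is needed for the following result, which is Theorem 4, 1.) of \cite{Wurm}. We keep the idea of deforming the input in a region where the conditional parts do not change. Working with two points of such a region makes activation patterns, slopes and measures unnecessary.

\begin{theorem}
Let $R$ be a finite set of propositional, oblique and MofN rules, obeyed by a non-constant standard ReLU-network $N$. Then $R$ is also obeyed by a ReLU-network computing a different function. In particular, $R$ is not exhaustive.
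\end{theorem}

\begin{proof}
The hyperplanes occurring in the conditional parts cut $\R^n$ into finitely many open convex cells with dense union. Every conditional part is constant on every cell. If $N$ were constant on every cell, then by continuity it would take finitely many values on $\R^n$, and hence only one. So some cell $P$ contains points $u,v$ with $N(u)\ne N(v)$, and by continuity we may take them rational.

Choose a rational $\varepsilon>0$ such that the $\ell_1$-balls of radius $\varepsilon$ around $u$ and $v$ lie in $P$, and put
\[g(x)=x+\ReLU\big(1-\|x-u\|_1/\varepsilon\big)\,(v-u).\]
Outside the ball around $u$ we have $g(x)=x$. Inside it, $g(x)$ lies on the segment from $x\in P$ to $x+v-u\in P$, and therefore in $P$. Thus $x$ and $g(x)$ always satisfy the same conditional parts, and $N\circ g$ obeys $R$. It is computed by a ReLU-network, because $|s|$ and $s$ equal $\ReLU(s)\pm\ReLU(-s)$. Finally, $N(g(u))=N(v)\ne N(u)$.
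\end{proof}

\section{Conclusion and Further Questions}

The co-NP-completeness of rule verification follows from one network and one pigeonhole lemma. The linear-time reductions between rule types in \cite{Wurm} remain of interest for other activations, but the classification does not depend on them. Two questions are not addressed by our proof.

1.) Is there an equally short reduction that covers all cases of Theorem \ref{main} with only one hidden layer?

2.) Lemma \ref{signs} bounds the size of a counterexample. Can a similar argument bound the size of a smallest network that obeys a consistent set of rules, as asked in \cite{Wurm}?

\end{document}
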